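# THE MEMORY COST OF CERTIFYING KV-CACHE RETENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much must be remembered about a released KV cache to certify later retention decisions? We answer this for the Keys. The evidence may be any function of the cache, and the queries may follow any Gaussian-smoothed law. Let a row have dimension $d$, prior uncertainty $r$ and peak attention $a$. At false-acceptance probability $\eta$, its cost per coordinate is $\log\big(r\sqrt{d(1-\eta^{2/d})}/\log(1/a)\big)$. In high dimension, this law holds from inverse-polynomial $\eta$ down to $\eta=0$. It is exact up to $o(1)$ for weakly attended rows at high resolution when the Gaussian part dominates the query norm. Otherwise it is exact up to an additive constant at fixed tolerance and query scale. Row-wise quantization with one extra bit attains it, so neither saved outputs nor any other evidence can do essentially better. For isotropic caches with diffuse attention, almost every query can be answered with no Key information, yet certification requires unboundedly many bits per coordinate. We determine that rate, including its constant term.

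## 1 INTRODUCTION

A server that compresses its Key–Value (KV) cache would like to know when the result can be trusted. The difficult case arises after the original rows are gone. An audit must then work from stored evidence. It may abstain, but its accepted answers must be right. Anonymous (2027) builds such audits from a quantized reconstruction and a few saved attention outputs. The outputs provably narrow the set of compatible caches. In that paper's matched-byte experiment, however, finer quantization certifies more decisions. The best division of storage between evidence and precision is left open.

For example, consider a long prefix over which attention is spread thinly. On almost every query, the prefix returns nearly the mean of its Values, and its total weight is predictable. Discarding all its Keys is almost always harmless. The exception is a query that happens to align with one discarded Key. An audit has to recognize the harmless queries without knowing exactly where the exceptions lie. A few records, a sketch or a checksum might seem enough for this task.

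This leads to the question studied here: *over all possible kinds of evidence, what is the least memory that certifies a given set of later queries?* Let $r_i$ measure the prior uncertainty of Key $i$. Let $a_i$ be the largest attention it receives on accepted queries, ignoring a negligible set. We show that the answer is governed by

$$\sum_{i=1}^n d\,\log^+\frac{r_i\sqrt{\Lambda}}{2+\log(1/a_i)},\qquad \Lambda=d\,(1-\eta^{2/d}). \tag{1}$$

The quantity $\Lambda$ is about $2\log(1/\eta)$ at moderate confidence. It equals $d$ for audits that are never wrong.

Formula (1) has three consequences. Low attention buys little, since squaring a small peak weight saves only one bit per coordinate. Confidence has a fixed price, since squaring $\eta$ costs half a bit per coordinate until $\log(1/\eta)$ approaches $d$. Finally, the lower bound covers every joint encoding of the cache, while the matching scheme quantizes each row separately. This settles the allocation question for Keys, to the accuracy stated in Section 5.1.

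The lower bound rests on a geometric lemma. If a reliable upper bound on a score is even occasionally tight, the Key must be confined to a small volume. The upper bound rests on the fact that one query cannot align with many independent rounding errors at once.

## 2 Related work

Several methods certify particular cache representations. Calver (2026) bounds the error of quantized attention and falls back to stored originals. WitCert uses residual norms for a deterministic bound and dithering for a probabilistic one (Wei et al., 2026). Its authors ask whether a better small witness exists at low precision. Xie & Alanwar (2026) show that deterministic eviction cannot consistently estimate its own error from what it retains, and they randomize the eviction. Anonymous (2027) conditions a convex certificate on saved outputs, and we take the audit setting from that paper. These works do not determine the memory needed when the evidence is unrestricted. Near-tight space bounds are known for streaming attention approximation (Chen et al., 2026). They concern worst-case caches and algorithms that always answer. Our bound allows abstention and applies even when approximation needs no Key information.

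The closest lower bounds concern similarity search. Ahlswede et al. (1997) introduced identification from compressed data. Ingber et al. (2015) used spherical isoperimetry to find the exact rate for one Gaussian vector, a fixed threshold and no false negatives. Goswami et al. (2017) and Biton et al. (2026) give space bounds for filters that store sets. Pagh & Sivertsen (2020) treat deterministic inner-product estimation. The factor $\sqrt d$ in (1) at $\eta=0$ is the counterpart of these results. An attention audit adds three difficulties. It chooses its own threshold at each query. A given row approaches that threshold only rarely. The audit may also have a small positive error probability.

We use the transport inequality of Talagrand (1996) and standard Gaussian estimates (Vershynin, 2018). One step is an approximate entropic form of the fact that balls minimize the expected width of random polytopes (Hartzoulaki & Paouris, 2003). Our encoder uses rejection sampling with shared randomness (Harsha et al., 2010). Section 6 uses the classical calculations for the random energy model (Derrida, 1981).

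## 3 Background and the audit model

Consider one head with $n$ old rows. The Keys are $k_i\in\mathbb R^d$, and the score scale is absorbed into them. For a query $q$, put

$$w_i=e^{q^\top k_i},\qquad Z=\sum_iw_i,\qquad \alpha_i(q)=w_i/Z,\qquad y=\sum_i\alpha_iv_i .$$

The Values satisfy $\|v_i\|\le1$ and are given to the evaluator, so only Key information is charged. Storing each Value to accuracy $\tau$ would add $d_v\log(1+2/\tau)$ nats per row and $\tau$ to the error. Logarithms are natural, norms are Euclidean, and $\mathbb B$ is the unit ball of $\mathbb R^d$.

**Source and workload.** The Keys $K=(k_i)$ are independent, and $k_i$ is uniform on a known convex body $\mathcal C_i$ contained in a ball of radius $n$. Define $r_i$ by $\operatorname{vol}\mathcal C_i=\operatorname{vol}(r_i\mathbb B)$. The bodies may be the cells of an existing codec, centered at any reconstruction. They may also be one common ball, if nothing has been kept. A later query is $q=q_0+g$, independent of $K$. The law of $q_0$ is arbitrary, and $g\sim N(0,I_d)$ is independent of $q_0$. A linear change of coordinates covers other nonsingular noise covariances.

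**Audits.** The owner and evaluator share coins $\omega$, independent of $(K,q)$. The owner stores a prefix-free binary message $M=M(K,\omega)$. Its cost in nats is $B=(\log2)\,\mathbb E|M|$. Given $(M,\omega,q)$, the evaluator either abstains or accepts and returns $(\widehat Z,\widehat y)$. The answer is *correct* if

$$|\log(\widehat Z/Z)|\le\tau,\qquad \|\widehat y-y\|\le\tau. \tag{2}$$

The audit has *risk* $\eta$ if, for every $K$ and $q$, it returns an incorrect answer with probability at most $\eta$.

A correct answer can be merged with any exact live suffix whose Values have norm at most one. The estimated share of the prefix is off by at most $\tau/4$, so the merged output is off by at most $3\tau/2$. Comparison with this output measures the error of every retention proposal to within $3\tau/2$. Section 4.1 treats audits that return no normalizer.

**Peak attention.** For fixed $(K,\omega)$, define

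$$a_i=\sup\big\{a\ge0:\ \mathbb P_q(\text{accept},\ \alpha_i(q)\ge a)>n^{-2}\big\}, \tag{3}$$

with $\sup\varnothing=0$. Outside a set of probability $1/n$, accepted queries satisfy $\alpha_i(q)\le a_i$ for all $i$. If $a_i>0$, then $\mathbb P_q(\text{accept},\ \alpha_i\ge a_i)\ge n^{-2}$.

Fix $\tau\in(0,1]$ and $\varepsilon\in(0,1/4]$. For a sufficiently large $C=C(\varepsilon,\tau)$, we assume

$$n\ge3,\qquad C\log^5n\le d\le n,\qquad 0\le\eta\le n^{-C}. \tag{4}$$

These conditions force $n$ to be large, and they give $\Lambda\ge(C/2)\log n$.

## 4 A lower bound for arbitrary evidence

The message may contain quantized rows, finite-precision output records, sketches or hashes. Its computation may take unlimited time.

**Theorem 1 (Memory required by every audit).** *Under (4), every audit of risk $\eta$ satisfies*

$$B\ \ge\ d\sum_{i=1}^n\mathbb E\log^+\frac{r_i\sqrt\Lambda}{2+\log(1/a_i)}\ -\ \varepsilon nd. \tag{5}$$

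*It suffices that the error probability be at most $\eta$ on average over $K$, $q$ and $\omega$.*

An accepted answer places the ceiling $L(q)=\log\widehat Z+\tau$ on every score. Row $i$ comes within $2+\log(1/a_i)$ of this ceiling on an inverse-polynomial fraction of queries. The next lemma turns these rare events into a volume bound.

**Lemma 2 (A nearly attained ceiling localizes the Key).** *Assume (4), $\eta>0$ and $t\ge1$. Let $\nu$ be a probability measure with density at most $F$, supported in a ball of radius $n$. Let $x\sim\nu$ and $q\sim N(q_0,I_d)$ be independent, with $q_0$ fixed. Suppose a measurable $L:\mathbb R^d\to(-\infty,\infty]$ satisfies*

$$\mathbb P_q\{q^\top x\ge L(q)-t\}\ge n^{-3}\ \text{ for $\nu$-a.e. }x,\qquad \mathbb P_{x,q}\{q^\top x>L(q)\}\le n^{10}\eta. \tag{6}$$

*Then $F\ge e^{-6\varepsilon d}/\operatorname{vol}\big((t/\sqrt\Lambda)\,\mathbb B\big)$.*

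The proof draws about $1/\eta$ Keys from $\nu$. They usually all lie below the ceiling, while each one sometimes nearly reaches it. On a suitably spread part of $\nu$, this bounds their Gaussian width by about $t$. Transport bounds the same width from below by $\sqrt\Lambda$ times a volume radius. Appendix A gives the details and applies the lemma to the posterior of each Key.

Let $\varepsilon\to0$ as $n$ grows. If an audit stores $o(nd)$ bits, Theorem 1 says that all but $o(n)$ rows, in expectation, satisfy $2+\log(1/a_i)\ge(1-o(1))r_i\sqrt\Lambda$. For ball cells at zero risk, $r_i\sqrt d$ is the full Cauchy–Schwarz error at a query of norm $\sqrt d$. Small evidence therefore cannot remove the worst-case alignment from a certificate.

### 4.1 Output-only audits and queries chosen after recording

A live row reveals the hidden mass of the prefix, as He & Yu (2026) also exploit. Suppose the live rows have known mass $Z_0>0$ and known mean $\mu_0$, with $\|\mu_0\|=1$ and $|\mu_0^\top v_i|\le1/16$ for all old rows. An attention sink with a distinctive Value is an example. Let an audit return only the merged output $\widehat y$, with tolerance $\tau\le1/16$.

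Write $\pi=Z_0/(Z+Z_0)$. A correct answer has $|\mu_0^\top\widehat y-\pi|\le1/8$. Set $L=\log(3Z_0)$ if the audit accepts and $\mu_0^\top\widehat y\ge3/8$, and set $L=\infty$ otherwise. For a correct answer, finite $L$ implies $\pi\ge1/4$, so $L$ is a ceiling. A correct answer with $\pi\ge1/2$ makes $L$ finite, and then

$$L-q^\top k_i\le2+\log\frac{Z+Z_0}{w_i}.$$

Appendix A.2 uses only these two properties. Hence (5) holds for output-only audits, with peaks of $w_i/(Z+Z_0)$ taken over accepted queries that have $\pi\ge1/2$.

Now suppose the query may depend on $(M,\omega)$. The audit then needs to be correct at all accepted queries simultaneously. Append one bit recording whether this event holds, and always abstain if it fails. The resulting audit has risk zero. Thus (5) applies with $\Lambda=d$, up to one bit, with the expectation restricted to that event.

## 5 A matching certificate for later attention calls

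The owner may choose a target profile $(a_i)\in[0,1]^n$ as any, possibly random, function of the source. A *row-wise audit* stores a resolution and a quantization index for each row, plus at most one further bit.

**Theorem 3 (Row-wise quantization suffices).** *Assume (4) and $1\le A\le n$. There is $\gamma=c_\varepsilon\tau^2>0$ such that, for every profile rule, some row-wise audit of risk $\eta$ has*

$$B\le\sum_{i=1}^n\mathbb E\log\frac{\operatorname{vol}(\mathcal C_i+\rho_i\mathbb B)}{\operatorname{vol}(\rho_i\mathbb B)}+\varepsilon nd,\qquad \rho_i=\frac{\log(1+\gamma/a_i)}{A\sqrt\Lambda}. \tag{7}$$

*Given the source and profile, it accepts each query with $\|q\|\le A\sqrt d$ and $\alpha_i(q)\le a_i$ for all $i$ with probability at least $1-1/n$. For $\eta=0$, its accepted answers are correct for all coins and all queries.*

A term with $a_i=0$ is read as zero. If $\mathcal C_i$ lies in a ball of radius $R_i$, its term is at most $d\log(1+R_i/\rho_i)$.

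The radii in (7) are large. They let every row, considered alone, gain a constant share of attention. A certificate that adds worst-case errors over rows would be vacuous. The following certificate charges the large nonlinear error only once.

**Proposition 4 (Certificate from incoherent residuals).** *Let $\xi_i=\widehat k_i-k_i$ satisfy $\|\xi_i\|\le\rho_i$ and $|\xi_i^\top\xi_j|\le\zeta^2\rho_i\rho_j$ for $i\ne j$. Let $(\widehat Z,\widehat\alpha,\widehat y)$ be attention on the Keys $\widehat k_i$. For $t_i\ge\rho_i\|q\|$, set $\bar\alpha_i=\widehat\alpha_ie^{\zeta t_i}$ and*

$$\mathcal E(q)=\sum_i(\bar\alpha_i-\widehat\alpha_i)+\Big(\sum_i\bar\alpha_i^2t_i^2\Big)^{1/2}+\max_i\bar\alpha_i(e^{t_i}-1-t_i). \tag{8}$$

*If $\mathcal E(q)\le\tau/2$, then (2) holds.*

*Proof.* The case $q=0$ is trivial. Put $c_i=q^\top\xi_i/(\|q\|\rho_i)$ and $x_i=(|c_i|-\zeta)_+$. Then

$$\|x\|^2+\zeta\|x\|_1=\sum_ix_i|c_i|\le\Big\|\sum_ix_i\operatorname{sign}(c_i)\frac{\xi_i}{\rho_i}\Big\|\le\sqrt{\|x\|^2+\zeta^2\|x\|_1^2}\le\|x\|+\zeta\|x\|_1 .$$

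Hence $\|x\|\le1$. The score errors $u_i=-q^\top\xi_i$ satisfy $|u_i|\le t_i(\zeta+x_i)$. For $0\le x\le1$ and $t\ge0$, the exponential series gives $e^{tx}-1\le tx+x^2(e^t-1-t)$. Therefore

$$D:=\sum_i\widehat\alpha_i|e^{u_i}-1|\le\sum_i(\bar\alpha_i-\widehat\alpha_i)+\sum_i\bar\alpha_i(e^{t_ix_i}-1)\le\mathcal E(q).$$

Now $|Z/\widehat Z-1|\le D$, so $|\log(\widehat Z/Z)|\le D/(1-D)\le\tau$. Also $y-\widehat y=\sum_i\widehat\alpha_i(e^{u_i}-1)(v_i-y)$, which has norm at most $2D\le\tau$. □

The owner checks incoherence before release, in $O(n^2d)$ operations, and stores the outcome as the extra bit. Evaluating (8) adds $O(n)$ operations to an attention call. Appendix B proves that this test accepts the required queries and gives the test for positive risk.

The sharp encoder can take time exponential in $d$. For cube cells and zero risk, subtractively dithered scalar quantization (Zamir & Feder, 1992) can replace it. The whole audit then runs in polynomial time and spends $O(1)$ more bits per coordinate.

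### 5.1 How much other evidence can save

**Corollary 5 (Universality of row-wise audits).** *Assume (4). Suppose the cells are balls or cubes, and $\mathbb P(\|q\|>A\sqrt d)\le1/n$ with $1\le A\le n$. For every audit of risk $\eta$ and cost $B$, there is a row-wise audit of risk $\eta$ and cost at most*

$$B+nd\,\big(\log(A/\tau^2)+O(1)\big).$$

*The probability that the first audit accepts and the second abstains is at most $3/n$.*

*Proof.* Take $\varepsilon=1/4$ and apply Theorem 3 to the profile (3) of the given audit. Large queries, violations of the profile and unlucky coins each have probability at most $1/n$. Concavity gives

$$\log(1+\gamma/a)\ge\gamma\log(1+1/a)\ge\tfrac{\gamma}{4}\big(2+\log(1/a)\big).$$

Balls and cubes have $R_i=O(r_i)$. Compare (5) and (7) term by term. □

The overhead per coordinate does not depend on the length, dimension, risk or cell sizes. For ball cells it vanishes in the regime relevant to eviction. If $A\to1$, $a_i\to0$ and $r_i\sqrt\Lambda/\log(1/a_i)\to\infty$, the terms for row $i$ in (5) and (7) differ by $o(d)$.

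## 6 Exact rates for an isotropic cache

We return to the example of the introduction. Let every $\mathcal C_i$ be the centered ball of radius $\beta=b\sqrt{2\log n}$, with $b>0$ fixed, and let $q\sim N(0,I_d)$. Attention is diffuse for $b<1$. It concentrates on a few rows for $b>1$.

Fix $\delta\in(0,1)$. Call an audit *useful* if, with probability at least $1-\log^{-2}n$ over $(K,\omega)$, it accepts at least a fraction $\delta$ of queries. Let $\mathcal R$ be the infimum of $B/(nd)$ over useful audits of risk $\eta$.

**Theorem 6 (Certified rate).** *Let $n\to\infty$ with $d\le n$, $d/\log^5n\to\infty$ and $\log(1/\eta)/\log n\to\infty$, allowing $\eta=0$. For any Values in the unit ball,*

$$\mathcal R=\begin{cases}\dfrac12\log\dfrac{\Lambda}{\log n}+\log\dfrac{\sqrt2\,b}{(1-b)^2}+o(1),&b<1,\\[3mm] \dfrac12\log(\Lambda\log n)+O(1),&b>1.\end{cases} \tag{9}$$

*The same formulas hold when $\eta$ bounds only the average error. For $b<1$, an evaluator with an empty message can answer every query with average error $n^{-\Omega(1)}$.*

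For $b<1$, the formula involves neither $\tau$ nor $\delta$. Certifying one percent of the queries asymptotically costs as much as certifying ninety-nine percent. Appendix C proves the theorem by computing the peak profile.

Table 1: Key storage under diffuse attention, in nats per coordinate, up to $o(1)$.

| Guarantee | Optimal rate |
|---|---|
| Average error $n^{-c}$, small $c>0$ | $0$ |
| $\log n\ll\log(1/\eta)\ll d$ | $\frac12\log\frac{\log(1/\eta)}{\log n}+\log\frac{2b}{(1-b)^2}$ |
| Never wrong | $\frac12\log\frac d{\log n}+\log\frac{\sqrt2b}{(1-b)^2}$ |

## 7 Conclusion and future work

The certified cost of a Key is set by its prior uncertainty, its peak attention and the required confidence. Row-wise quantization attains this cost. A certificate can remain expensive even when the eviction it supports is almost always harmless.

The results are asymptotic, and (4) does not cover present head dimensions numerically. They concern the Keys of one head, independent uncertainty across rows, and workloads with a Gaussian component. Saved outputs may be more valuable for Values or for nearly low-rank workloads. The exact additive term remains open for strongly attended rows and at low resolution.

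## A PROOF OF THE LOWER BOUND

We use three classical facts for $g\sim N(0,I_d)$.

- **Concentration.** If $f$ is $\ell$-Lipschitz, then $\mathbb P\{f(g)\le\mathbb Ef(g)-u\}\le e^{-u^2/(2\ell^2)}$ for $u\ge0$.
- **Sudakov minoration.** If $m$ points have pairwise distances at least $s$, then $\mathbb E\max_jg^\top x_j\ge cs\sqrt{\log m}$ for an absolute $c>0$.
- **Talagrand's inequality.** Every random vector $X$ has a coupling with $g$ such that $\mathbb E\|X-g\|^2\le2\,\mathrm{KL}(X\|g)$.

The quantity $\Lambda$ is concave in $\log(1/\eta)$ and vanishes at $\eta=1$. Thus

$$\Lambda(\eta^{1-\varepsilon})\ge(1-\varepsilon)\Lambda(\eta),\qquad \Lambda(\eta^{1+\varepsilon})\le(1+\varepsilon)\Lambda(\eta). \tag{A.1}$$

### A.1 Proof of Lemma 2

Put $\kappa=C_1\varepsilon^{-2}\log n$, with $C_1$ a large absolute constant, and $m=\lfloor n^{-15}/\eta\rfloor$. By (4),

$$2\kappa\log n\le\varepsilon d,\qquad m\ge2^{\kappa/2},\qquad m\eta^{1-\varepsilon}\ge n^2 .$$

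**Step 1: select a spread part of $\nu$.** Start with $\sigma=\nu$. While $\sigma$ has mass at least $1/2$, choose a ball $Q$ maximizing $\sigma(Q)/r^\kappa$, where $r$ is its radius. Remove the restriction of $\sigma$ to $Q$ and call it a piece. A maximizer exists because the density and support are bounded and $\kappa<d$.

Comparison with the supporting ball gives $\sigma(Q)\ge(r/n)^\kappa/2$. Together with $\sigma(Q)\le F\operatorname{vol}(r\mathbb B)$, this bounds $r$ and the removed mass away from zero. The process therefore stops.

The pieces have total mass above $1/2$. So some normalized piece $\nu'$ exceeds the ceiling with probability at most $2n^{10}\eta$. It inherits the first condition in (6). It lies in a ball of center $x_0$ and radius $r$, and

$$\|\nu'\|_\infty\le2F(n/r)^\kappa,\qquad \nu'(Q')\le2^{-\kappa}\ \text{ for every ball $Q'$ of radius } r/2. \tag{A.2}$$

Here $\|\nu'\|_\infty$ is the essential supremum of the density. The second inequality follows from maximality.

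**Step 2: bound the width from above.** Draw $x_1,\dots,x_m$ independently from $\nu'$. Put $W=\mathbb E_g\max_jg^\top x_j$, so that $0\le W\le r\sqrt d$. The random variable $\mathbb P_q\{\max_jq^\top x_j>L(q)\}$ has mean at most $2n^{-5}$. With probability at least $1-4n^{-2}$, it is at most $n^{-3}/2$.

Fix such a sample, and let $x_*$ minimize $q_0^\top x_j$. By (6), with probability at least $n^{-3}/2$ over $q=q_0+g$,

$$\max_jg^\top(x_j-x_*)\le\max_jq^\top(x_j-x_*)\le t .$$

The left side is $2r$-Lipschitz in $g$ and has mean $W$. Concentration gives $W\le t+2r\sqrt{2\log(2n^3)}$. Including the remaining samples,

$$\mathbb EW\le t+6r\sqrt{\log n}. \tag{A.3}$$

**Step 3: the radius term is small.** By (A.2), the first $\lfloor2^{\kappa/2}\rfloor$ points are pairwise $r/2$-separated with probability at least $1/2$. Sudakov minoration gives $\mathbb EW\ge c'r\sqrt\kappa$ for an absolute $c'>0$. For large $C_1$, comparison with (A.3) yields

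$$7r\sqrt{\log n}\le\varepsilon t. \tag{A.4}$$

**Step 4: bound the width from below.** Define $\rho$ by $\operatorname{vol}(\rho\mathbb B)=1/\|\nu'\|_\infty$. Then $\rho\le r$, and the differential entropy $h$ of $\nu'$ is at least $\log\operatorname{vol}(\rho\mathbb B)$. By Stirling's formula,

$$s:=e^{h/d}/\sqrt{2\pi e}\ \ge\ (1-\varepsilon)\rho/\sqrt d .$$

For $x\sim\nu'$, the vector $X=(x-x_0)/s$ has the entropy of a standard Gaussian $z$. Hence $2\,\mathrm{KL}(X\|z)=\mathbb E\|X\|^2-d$. Expanding the square in Talagrand's inequality gives a coupling with $\mathbb E\,z^\top(x-x_0)\ge sd$. Put $\theta=z/\|z\|$. Since $\mathbb E\big|\|z\|-\sqrt d\big|\le1$ and $\mathbb E\theta=0$,

$$\mathbb E\,\theta^\top x\ge(sd-r)/\sqrt d\ge(1-\varepsilon)\rho-r/\sqrt d .$$

Take $m$ independent copies $(x_j,\theta_j)$, independent of $g$, and let $J$ maximize $g^\top\theta_j$. By rotational symmetry, $\theta_J$ is uniform and $\mathbb E[g\mid\theta_J]=\Gamma\theta_J$, where $\Gamma=\mathbb E\max_jg^\top\theta_j\in[0,\sqrt d]$. Given $\theta_J$, the point $x_J$ has the conditional law of $x$ given $\theta$ and is independent of $g$. Therefore

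$$\mathbb EW\ge\mathbb E\,g^\top x_J=\Gamma\,\mathbb E\,\theta^\top x\ge(1-\varepsilon)\rho\Gamma-r. \tag{A.5}$$

A spherical cap has at least the area of its base. So for $0\le u\le1$, a coordinate of $\theta$ exceeds $u$ with probability at least $(1-u^2)^{d/2}/(2d)$. Take $u^2=1-\eta^{2(1-\varepsilon)/d}$. This probability is then at least $n/(2m)$. It follows that $\Gamma\ge\mathbb E\|g\|\,(u-2e^{-n/2})$. By (A.1), $\Gamma\ge(1-\varepsilon)\sqrt\Lambda$ for large $n$.

**Step 5: combine the bounds.** Equations (A.3)–(A.5) give $(1-\varepsilon)^2\rho\sqrt\Lambda\le(1+\varepsilon)t$. Thus $\rho\le\rho_1:=e^{4\varepsilon}t/\sqrt\Lambda$. Use (A.2), $r\ge\rho$, $\kappa<d$ and $\rho_1\ge1/n$:

$$2F\ge\frac{(\rho/n)^\kappa}{\operatorname{vol}(\rho\mathbb B)}\ge\frac{(\rho_1/n)^\kappa}{\operatorname{vol}(\rho_1\mathbb B)}\ge\frac{e^{-5\varepsilon d}}{\operatorname{vol}((t/\sqrt\Lambda)\mathbb B)} .$$

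Since $e^{\varepsilon d}\ge2$, the lemma follows. □

### A.2 Proof of Theorem 1

We may assume $\eta>0$. A zero-risk audit has every positive risk, and we can let $\eta\downarrow0$. Put $U=(M,\omega)$. The Keys are independent and the message is prefix-free, so

$$B\ge H(M\mid\omega)\ge I(K;U)\ge\sum_iI(k_i;U). \tag{A.6}$$

Fix $i$, and let $f_U$ be the posterior density of $k_i$. Set $L_U(q)=\log\widehat Z+\tau$ on acceptance and $L_U(q)=\infty$ otherwise. The event $q^\top k_i>L_U(q)$ implies an error.

Let $\mathcal T$ consist of the powers of $1+\varepsilon$ in $[1,n^2]$. It has at most $n$ elements. For $t\in\mathcal T$, define

$$F_t=\frac{e^{-7\varepsilon d}}{\operatorname{vol}((t/\sqrt\Lambda)\mathbb B)},\qquad E_{U,t}=\Big\{x:\ f_U(x)\le F_t,\ \ \mathbb P_q\{q^\top x\ge L_U(q)-t\}\ge\tfrac12n^{-2}\Big\}.$$

**Claim.** If $\mathbb P\{q^\top k_i>L_U(q)\mid U\}\le n^2\eta$, then $E_{U,t}$ has posterior mass below $n^{-3}$.

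Suppose otherwise, and let $\nu_1$ be the posterior conditioned on $E_{U,t}$. Its density is at most $n^3F_t$. It exceeds the ceiling with probability at most $n^5\eta$. Put

$$S(q_0)=\big\{x:\ \mathbb P\{q^\top x\ge L_U(q)-t\mid q_0\}\ge\tfrac14n^{-2}\big\}.$$

Each $x\in E_{U,t}$ belongs to $S(q_0)$ with probability at least $n^{-2}/4$. Hence $\nu_1(S(q_0))\ge n^{-2}/8$ with probability at least $n^{-2}/8$. By Markov's inequality, the exceedance probability given $q_0$ is above $16n^7\eta$ with probability at most $n^{-2}/16$.

Fix a $q_0$ that is good in both respects, and condition $\nu_1$ on $S(q_0)$. The resulting measure has density at most $8n^5F_t$ and exceedance probability at most $128n^9\eta$. It satisfies (6). Lemma 2 gives $8n^5\ge e^{\varepsilon d}$, which contradicts (4). This proves the claim.

With probability at least $1-3n^{-2}$ over $(K,\omega)$, three events now hold. The hypothesis of the claim is true. The Key $k_i$ lies in none of the sets $E_{U,t}$. Finally, $\mathbb P_q(\text{error})\le n^{-2}/2$. Call their intersection $G$.

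Put $\ell_i=2+\log(1/a_i)$ and $Y=\log(f_U(k_i)\operatorname{vol}\mathcal C_i)$. Suppose $G$ holds and $\ell_i\le n^{3/2}$. Choose $t\in\mathcal T$ with $\ell_i\le t\le(1+\varepsilon)\ell_i$. With probability at least $n^{-2}/2$, the query is answered correctly and has $\alpha_i\ge a_i$. For such a query,

$$q^\top k_i\ge\log Z-\log(1/a_i)\ge L_U(q)-t .$$

Since $k_i\notin E_{U,t}$, we must have $f_U(k_i)>F_t$. Therefore, on $G$,

$$Y_+\ge d\log^+(r_i\sqrt\Lambda/\ell_i)-8\varepsilon d .$$

This also holds when $\ell_i>n^{3/2}$, because $r_i\sqrt\Lambda\le n^{3/2}$. Off $G$, the first term on the right is at most $2d\log n$. The inequality $u\log(1/u)\le1$ gives $\mathbb EY_-\le1$. Hence

$$I(k_i;U)=\mathbb EY\ge d\,\mathbb E\log^+(r_i\sqrt\Lambda/\ell_i)-9\varepsilon d .$$

Sum over $i$, apply (A.6), and replace $\varepsilon$ by $\varepsilon/9$. Only the average error was used. □

## B PROOF OF THE MATCHING CERTIFICATE

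We prove Theorem 3 with overhead $O(\varepsilon)nd$ and then rescale $\varepsilon$.

### B.1 Encoding and storage

Let $t_i$ be the largest integer power of $1+\varepsilon$ not exceeding $(1-\varepsilon)\min\{n^5,\log(1+\gamma/a_i)\}$. It takes $O_{\varepsilon,\tau}(\log n)$ values. Every query obeying the profile satisfies

$$\alpha_i\big(e^{(1+\varepsilon)t_i}-1\big)\le\gamma\qquad\text{for all }i. \tag{B.1}$$

If $\eta\le\varepsilon^{d/2}$, put $\Lambda'=d$. Otherwise put $\Lambda'=\Lambda(\eta/(4n))$. In both cases $\Lambda\le\Lambda'\le(1+2\varepsilon)\Lambda$, using (A.1) for the second. Set $\rho_i'=t_i/(A\sqrt{\Lambda'})$. The evaluator abstains whenever $\|q\|>A\sqrt d$.

For each row and each possible radius, fresh shared coins supply independent uniform points in $\mathcal C_i+\rho_i'\mathbb B$. Let $\widehat k_i$ be the first point within distance $\rho_i'$ of $k_i$. The owner stores $t_i$ and the index of this point. The index is geometric with mean

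$$V_i(\rho_i')=\operatorname{vol}(\mathcal C_i+\rho_i'\mathbb B)/\operatorname{vol}(\rho_i'\mathbb B).$$

An integer $j\ge1$ has a prefix code of $\log j+2\log(1+\log j)+O(1)$ nats. By Jensen's inequality, the expected cost of the row is at most $\log V_i(\rho_i')+O(\log n)$.

If the cap $n^5$ is inactive, then $V_i(\rho_i')\le(\rho_i/\rho_i')^dV_i(\rho_i)\le e^{O(\varepsilon)d}V_i(\rho_i)$. If it is active, then $\rho_i'\ge n^3$ and $V_i(\rho_i')\le e$. This proves (7).

Condition on the source and profile. The residuals $\xi_i=\widehat k_i-k_i$ are independent and uniform on $\rho_i'\mathbb B$. For a unit vector $u$, real $\lambda$ and $0\le s\le1$,

$$\mathbb Ee^{\lambda u^\top\xi_i}\le e^{\lambda^2\rho_i'^2/(2d)},\qquad \mathbb P\{|u^\top\xi_i|>s\rho_i'\}\le(1-s^2)^{d/2}. \tag{B.2}$$

The first bound is the usual one for a sphere. The second holds because each cap of the unit ball fits in a half-ball of radius $\sqrt{1-s^2}$.

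### B.2 The zero-risk test

Suppose $\eta\le\varepsilon^{d/2}$, and put $\zeta=(8\log n/d)^{1/4}$. The extra bit records whether Proposition 4 applies with radii $\rho_i'$. The evaluator accepts if this bit is set and $\mathcal E(q)\le\tau/2$. Every accepted answer is correct.

Fix a query with $\|q\|\le A\sqrt d$ that satisfies (B.1). By (B.2), incoherence fails with probability at most $n^{-2}$. Some $|q^\top\xi_i|$ exceeds $\zeta t_i$ with probability at most $2n^{-3}$. Suppose neither happens.

Equation (B.1) gives $\sum_i\alpha_ie^{t_i}\le n+1$. By Jensen's inequality,

$$\widehat Z/Z\ge\sum_i\alpha_ie^{-\zeta t_i}\ge(n+1)^{-\zeta},\qquad \bar\alpha_i\le(n+1)^\zeta\alpha_ie^{2\zeta t_i},\qquad \sum_i\bar\alpha_i\le(n+1)^{3\zeta}.$$

Assumption (4) makes the last bound at most $1+\gamma$ and ensures $2\zeta\le\varepsilon$. Then (B.1) gives $\bar\alpha_i(e^{t_i}-1)\le2\gamma$. Since $t^2\le e^t-1$ for $t\ge0$, we also have $\sum_i\bar\alpha_i^2t_i^2\le4\gamma$. Thus $\mathcal E(q)\le3\gamma+2\sqrt\gamma\le\tau/2$ when $\gamma\le\tau^2/100$.

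This argument uses only independence, $\|\xi_i\|\le\rho_i'$ and the first bound in (B.2). A subtractively dithered scalar quantizer with step $2\rho_i'/\sqrt d$ has all three properties. On a cube cell it costs $d\log(2+O(r_i/\rho_i'))$ nats. This justifies the polynomial-time variant in Section 5.

### B.3 The positive-risk test

Suppose $\eta>\varepsilon^{d/2}$, and put $H=1+\log(1/\varepsilon)$. The inequality $1-e^{-x}\ge x/(1+x)$ gives $\log(16/\eta)\le H\Lambda$.

Fix any $q$ with $\|q\|\le A\sqrt d$. The variables $z_i=q^\top\xi_i$ are independent, symmetric and sub-Gaussian with variance proxy $t_i^2/\Lambda$. Let $z_i^\circ$ be $z_i$ clipped to $[-t_i/4,t_i/4]$, and put $\lambda_i=\mathbb Ee^{z_i^\circ}\in[1,e^{t_i/4}]$. The evaluator can compute $\lambda_i$ from $t_i$ and $\|q\|$. It forms

$$\widetilde w_i=e^{q^\top\widehat k_i},\qquad \widehat w_i=\widetilde w_i/\lambda_i,\qquad \widehat Z=\sum_i\widehat w_i,\qquad \widehat y=\sum_i\widehat w_iv_i/\widehat Z,$$

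and accepts if

$$\widetilde w_i(e^{t_i}-1)\le2\gamma\widehat Z\qquad\text{for all }i. \tag{B.3}$$

**Three likely events.** First, (B.2) and the choice of $\Lambda'$ give $|z_i|\le t_i$ for all $i$, except with probability $\eta/4$.

Second, call a row *exceptional* if $|z_i|>t_i/4$, and put $J=\lceil64H\rceil$. There are fewer than $J$ exceptional rows, except with probability

$$(2ne^{-\Lambda/32})^J\le e^{-J\Lambda/64}\le\eta/16 .$$

Third, put $\psi(t)=e^{-t/4}(e^t-1)$ and $u_i=(1,v_i)$. For integers $j\ge0$, define

$$Z_j=2^jZ,\qquad T_j=\{i:w_i\psi(t_i)\le2\gamma Z_j\},\qquad S_j=\sum_{i\in T_j}w_i\big(e^{z_i^\circ}/\lambda_i-1\big)u_i .$$

The sets $T_j$ do not depend on the residuals. The coefficients in $S_j$ are independent and centered. Since $|e^{z_i^\circ}-1|\le e^{t_i/4}|z_i|$, they are sub-Gaussian with proxies $\sigma_i^2=O(w_i^2t_i^2e^{t_i/2}/\Lambda)$. Using $t^2e^{t/2}=O(\psi(t))$, their sum $\sigma^2$ is $O(\gamma Z_jZ/\Lambda)$.

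If $T_j$ is nonempty, an auxiliary standard Gaussian $g$ gives

$$\mathbb Ee^{\|S_j\|^2/(8\sigma^2)}=\mathbb Ee^{g^\top S_j/(2\sigma)}\le\mathbb E\exp\Big(\sum_{i\in T_j}\frac{\sigma_i^2}{\sigma^2}\,\frac{(g^\top u_i)^2}{8}\Big)\le\sqrt2 .$$

The last step uses convexity and $\|u_i\|^2\le2$. Consequently,

$$\mathbb P\{\|S_j\|>\tau Z_j/32\}\le2e^{-c2^j\tau^2\Lambda/\gamma}.$$

For $\gamma\le c\tau^2/H$, these probabilities sum to at most $\eta/4$. The third event is that $\|S_j\|\le\tau Z_j/32$ for every $j$.

**Soundness.** Assume the three events and (B.3). Let $j\ge0$ be least with $Z_j\ge\widehat Z$, and put $S=\sum_i(\widehat w_i-w_i)u_i$.

A nonexceptional row has $w_i\psi(t_i)\le\widetilde w_i(e^{t_i}-1)\le2\gamma Z_j$. It lies in $T_j$ and contributes equally to $S$ and $S_j$. An exceptional row has

$$|\widehat w_i-w_i|=\widetilde w_i|\lambda_i^{-1}-e^{-z_i}|\le2\widetilde w_i(e^{t_i}-1)\le4\gamma Z_j .$$

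If it lies in $T_j$, its coefficient in $S_j$ is at most $w_i(e^{t_i/2}-1)\le w_i\psi(t_i)\le2\gamma Z_j$ in absolute value. For $\gamma\le\tau/(300J)$,

$$\|S\|\le(\tau/32+6\sqrt2J\gamma)Z_j\le\tau Z_j/16 .$$

The first coordinate of $S$ is $\widehat Z-Z$, and $Z_j\le\max\{Z,2\widehat Z\}$. Hence $\widehat Z\le8Z/7$ and $\|S\|\le\tau Z/7$. This gives the first condition in (2). The second follows from

$$Z(\widehat y-y)=\sum_i(\widehat w_i-w_i)v_i-(\widehat Z-Z)\widehat y,\qquad \|\widehat y\|\le1 .$$

We did not use (B.1), so the risk is at most $\eta$ at every query.

**Acceptance.** Under (B.1), $T_0$ contains every row. Except with probability $2ne^{-\varepsilon^2\Lambda/2}+\eta\le1/n$, all $|z_i|\le\varepsilon t_i$ and $\|S_0\|\le Z/32$. No row is then exceptional, so $\widehat Z\ge Z/2$. Therefore

$$\widetilde w_i(e^{t_i}-1)\le w_i\big(e^{(1+\varepsilon)t_i}-1\big)\le\gamma Z\le2\gamma\widehat Z,$$

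and the audit accepts. A choice $\gamma=c_\varepsilon\tau^2$ meets all the requirements on $\gamma$. □

## C PROOF OF THE ISOTROPIC RATES

Constants in this appendix may depend on $b$, $\delta$ and $\tau$. For every fixed $\varepsilon$, condition (4) holds once $n$ is large.

### C.1 The empty message and the upper bounds

With probability at least $1-1/n$, the query has $\|q\|=(1+o(1))\sqrt d$. Fix such a query. Its scores are independent, with density proportional to $(1-x^2/(\beta\|q\|)^2)_+^{(d-1)/2}$. For fixed $\lambda>0$,

$$\mathsf M(\lambda):=\mathbb Ee^{\lambda q^\top k_i}=n^{\lambda^2b^2+o(1)} .$$

The upper estimate follows from (B.2). The lower estimate follows by integrating over $[\lambda\beta^2,\lambda\beta^2+1]$.

Let $b<1$, and choose $s\in(0,1]$ with $(1+s)b^2<1$. The variables $X_i=w_i/\mathsf M(1)$ have mean one, and $\mathbb EX_i^{1+s}=n^{s(1+s)b^2+o(1)}$. Symmetrization and the subadditivity of $x^{(1+s)/2}$ give

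$$\mathbb E\Big\|\frac1n\sum_i(X_i-1)(1,v_i)\Big\|^{1+s}=O\big(n^{-s}\,\mathbb EX_1^{1+s}\big)=n^{-\Omega(1)} .$$

Thus $\widehat Z=n\mathsf M(1)$ and $\widehat y=n^{-1}\sum_iv_i$ are correct with probability $1-n^{-\Omega(1)}$. This answer uses no message.

In particular, $Z=n^{1+b^2+o(1)}$ with that probability. By (B.2), every score is at most $(2b+\varepsilon)\log n$, except with polynomially small probability. So the profile $a_i=n^{-(1-b)^2+2\varepsilon}$, for small $\varepsilon$, is violated with polynomially small probability.

Apply Theorem 3 with this profile and $A=1+\varepsilon$. Markov's inequality shows that the audit is useful. Its rate is at most

$$\log\Big(1+\frac{(1+\varepsilon)\beta\sqrt\Lambda}{((1-b)^2-2\varepsilon-o(1))\log n}\Big)+\varepsilon .$$

Since $\Lambda/\log n\to\infty$, letting $\varepsilon\downarrow0$ gives the first upper bound in (9). For $b>1$, take $a_i=1$ and $A=2$. The rate is at most $\log(\beta\sqrt\Lambda)+O(1)$.

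### C.2 Peaks of a useful audit

Put $\chi=\sqrt{8\log n/d}$, so that $\sqrt\chi\log n\to0$. With probability at least $1-2n^{-2}$, all Keys satisfy $\|k_i\|\ge\beta(1-3\log n/d)$ and $|k_i^\top k_j|\le\chi\beta^2$ for $i\ne j$. Fix such a source, together with coins for which the audit accepts at least a fraction $\delta$ of queries. The variables $G_i=q^\top k_i/\|k_i\|$ are standard normal, with correlations at most $2\chi$.

**Large scores.** Let $\bar\Phi$ be the normal tail, and define $x(u)$ by $n\bar\Phi(x(u))=u$. Put $D=\log(8/\delta)$ and take $\phi\in[\log^{-2}n,1]$. Uniformly in $\phi$, we have $x(D/\phi)\sim\sqrt{2\log n}$.

Slepian's inequality states that raising the correlations of unit-variance centered Gaussians makes their maximum stochastically smaller. Compare $G_i$ with $\sqrt{1-2\chi}\,g_i+\sqrt{2\chi}\,g_0$, where the $g_i$ are independent standard normals. The maximum of at least $\phi n$ independent normals is below $x(D/\phi)$ with probability at most $e^{-D}$. The corrections from $\chi$ and the Key norms change the score threshold by $o(1)$ in probability. Hence, uniformly over sets $S$ with $|S|\ge\phi n$,

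$$\mathbb P_q\Big\{\max_{i\in S}q^\top k_i<\beta x(D/\phi)-1\Big\}\le\delta/8+o(1). \tag{C.1}$$

**The normalizer.** We choose $z_n$ with $\mathbb P_q\{\log Z>z_n\}\le\delta/2$. For $b<1$, the bound $\mathbb E_qZ\le n^{1+b^2}$ allows $z_n=(1+b^2)\log n+O(1)$.

For $b>1$, put $x_*=x(\delta/4)$. Some $G_i$ exceeds $x_*$ with probability at most $\delta/4$. Since $x_*/(\beta-x_*)=O(1)$, the normal tail estimates give

$$\mathbb E_q\sum_iw_i\mathbf 1\{G_i\le x_*\}\le n+ne^{\beta^2/2}\bar\Phi(\beta-x_*)=O(e^{\beta x_*}).$$

Markov's inequality then allows $z_n=\beta x_*+O(1)$.

**The profile.** Fewer than $\phi n$ rows can satisfy

$$\log(1/a_i)>z_n-\beta x(D/\phi)+1. \tag{C.2}$$

Otherwise, apply (C.1) to those rows. With probability at least $3\delta/8-o(1)$, the query is accepted and one of them has $\alpha_i>a_i$. Definition (3) bounds this probability by $1/n$, a contradiction.

For $b<1$, take $\phi=\log^{-2}n$. The threshold in (C.2) is $((1-b)^2+o(1))\log n$. Insert this bound into Theorem 1. The discarded rows and sources have relative weight $O(\log^{-2}n)$, and each logarithm in (5) is $O(\log n)$. They cost $o(1)$ per coordinate. Letting $\varepsilon\downarrow0$ gives the first lower bound in (9).

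For $b>1$, the inequality $-(\log\bar\Phi)'(x)\ge x$ shows that the threshold in (C.2) is $O(1+\log(1/\phi))$. Sum over dyadic values of $\phi$. After discarding $O(n/\log^2n)$ rows, the average of $\log(2+\log(1/a_i))$ is $O(1)$. Theorem 1 gives $\mathcal R\ge\log(\beta\sqrt\Lambda)-O(1)$.

Both lower bounds use only the average error, while the upper bounds control the risk at every source and query. This proves Theorem 6. □
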